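\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Acceptance rates of MCMC with matrix-splitting proposals,\\
without a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Norton and Fox on the
high-dimensional acceptance rate of Metropolis--Hastings algorithms with a
Gaussian target and an AR(1) proposal.

Given the midpoint of the current and proposed states, the log acceptance
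ratio is exactly normal, in every dimension. The theorem then follows from a
one-line variance bound. The argument also replaces the five Lyapunov
conditions of the theorem by a single condition, which is necessary and
sufficient for its normal limit.
\end{abstract}

\noindent\textbf{MSC:} Primary 60J22; secondary 60F05, 65C40.\\
\textbf{Keywords:} Metropolis--Hastings algorithm, AR(1) process, matrix
splitting, acceptance rate, normal mixture.

\section{Introduction}

Let $\pi=\Nor(A^{-1}b,A^{-1})$ be a Gaussian target on $\R^d$. A splitting
$\cA=M-N$ of a second symmetric positive definite matrix, together with a
vector $\beta$, defines the AR(1) proposal
\begin{equation}\label{eq:prop}
 y=Gx+M^{-1}\beta+(\cA^{-1}-G\cA^{-1}G^T)^{1/2}\nu,
 \qquad \nu\sim\Nor(0,I),
\end{equation}
where $G=M^{-1}N$ has spectral radius less than $1$. Iterating
\eqref{eq:prop} leads to $\Nor(\cA^{-1}\beta,\cA^{-1})$, which need not be
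$\pi$. The Metropolis--Hastings (MH) algorithm corrects for this by accepting
$y$ with probability
\[
 \alpha(x,y)=1\wedge\e^{Z},\qquad
 Z=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)},
\]
where $q(x,\cdot)$ is the proposal density. On Gaussian targets this framework
contains the Metropolis-adjusted Langevin algorithm (MALA) and Hybrid Monte
Carlo (HMC).

The main theorem of Norton and Fox \cite[Thm.~3.4]{NF15} concerns splittings in
which $M$ and $N$ are functions of $A$. It says that in equilibrium, under five
conditions of Lyapunov type, $Z$ has an explicit normal limit as $d\to\infty$,
and it gives the limit of $\E[\alpha(x,y)]$. Their formula for the expected
squared jump size \cite[Thm.~4.2]{NF15} and their scaling results rest on it.
The proof writes $Z$ as a sum of independent quadratic polynomials, bounds the
moments of order $2+\delta$ of the summands, applies Lyapunov's central limit
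theorem, and finishes with a formula for truncated lognormal means. The theorem
reappears in \cite[Thm.~3.1.2]{NF16a}, with the same proof, and in
\cite[Thm.~4.2]{NF16b}.

Related results also pass through a central limit theorem. For HMC, Gupta et
al.\ \cite{GIKP} expressed the acceptance rate in terms of the mean energy
error, and Beskos et al.\ \cite{BPRSS} proved the formula for products of
identical factors. Calvo, Sanz-Alonso and Sanz-Serna \cite{CSS} proved it for
Gaussian targets whose components have uniformly small mean energy errors; our
condition \eqref{eq:small} below extends theirs to AR(1) proposals. In these
limits the mean of $Z$ is minus half its variance. Vogrinc and Kendall
\cite{VK} derived this relation from the symmetry of the MH ratio, and Dobson,
Sanz-Serna and Zygalakis \cite{DSZ} have recently combined such symmetry with
Lindeberg's theorem to unify many scaling results.

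For a Gaussian target the symmetry gives normality as well. Exchanging $x$ and
$y$ fixes $x+y$ and reverses $y-x$. Hence, given $x+y$, the variable $Z$ is the
log likelihood ratio of two normal laws with the same covariance, and is
exactly $\Nor(-V/2,V)$ for some $V$ that depends on $x+y$. All that is left is
to check that $\Var[V]\to0$. The proof needs only the conditional law of a
Gaussian vector and the first two moments of $Z$.

The likelihood ratio of a Gaussian shift is classical, as is the device of
showing that a conditional variance concentrates. Conditioning on the
\emph{increment} is known to give exact acceptance rates for random-walk
proposals; see Gelman, Roberts and Gilks \cite{GRG} and Sherlock and Roberts
\cite{SR}. We do not know of an earlier use of conditioning on the
\emph{midpoint} for this problem. The expansion in Lemma~\ref{lem:expand} and
the deletion of one coordinate in Section~\ref{sec:jump} come from
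\cite{NF15}, and both are proved here in full.

Section~\ref{sec:cond} contains the conditioning lemma, and
Section~\ref{sec:accept} proves the main theorem. Section~\ref{sec:jump}
deduces the jump size formula. Section~\ref{sec:examples} treats MALA and HMC,
and Section~\ref{sec:conclusion} comments on the scope of the method. The
Appendix proves some by-products that neither theorem depends on.

\section{Gaussian log ratios are conditionally normal}\label{sec:cond}

In equilibrium the pair $(x,y)$ is Gaussian with density
$p(x,y)=\pi(x)q(x,y)$, and $Z$ compares $p(y,x)$ with $p(x,y)$.

\begin{lemma}\label{lem:mid}
Let $(x,y)\in\R^n\times\R^n$ be Gaussian with density $p$. There are
independent vectors $W$ and $\zeta\sim\Nor(0,I_n)$, both affine functions of
$(x,y)$, such that
\[
 \log\frac{p(y,x)}{p(x,y)}=W^T\zeta-\tfrac12|W|^2 .
\]
\end{lemma}

\begin{proof}
Put $S=x+y$ and $D=y-x$. Given $S$, the law of $D$ is $\Nor(c(S),C)$, with $c$
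affine and $C$ a constant positive definite matrix. Set
\[
 \zeta=C^{-1/2}(D-c(S)),\qquad W=-2C^{-1/2}c(S).
\]
Then $\zeta$ is standard normal and independent of $S$, and
$p(x,y)=f(S)\e^{-|\zeta|^2/2}$ for some $f>0$. Exchanging $x$ and $y$ fixes $S$
and turns $\zeta$ into $W-\zeta$, so the log ratio is
$\frac12|\zeta|^2-\frac12|W-\zeta|^2$.
\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. For $\eta\sim\Nor(0,1)$ and $t\ge0$, splitting the integral at $t/2$
gives
\begin{equation}\label{eq:overlap}
 \E[1\wedge\e^{t\eta-t^2/2}]
 =\int_\R\varphi(z)\wedge\varphi(z-t)\,\mathrm{d}z=2\Phi(-t/2).
\end{equation}

\section{Expected acceptance rate for a matrix-splitting proposal}
\label{sec:accept}

From now on $M$ and $N$ are functions of $A$, and $x\sim\pi$. We take
components in an orthonormal eigenbasis $e_1,\dots,e_d$ of $A$. In this basis
$A$, $\cA$ and $G$ are diagonal, with entries $\lambda_i^2$,
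$\tilde\lambda_i^2$ and $G_i$. As in \cite{NF15}, put $m=A^{-1}b$,
$\tilde m=\cA^{-1}\beta$,
\[
 \tilde g_i=1-G_i,\quad g_i=1-G_i^2,\quad
 r_i=1-\frac{\tilde\lambda_i^2}{\lambda_i^2},\quad
 \tilde r_i=\frac{\lambda_i^2}{\tilde\lambda_i^2}-1,\quad
 \hat r_i=m_i-\tilde m_i .
\]
With the abbreviations $k_i=\lambda_i\hat r_i$ and
$s_i=g_i^{1/2}(1+\tilde r_i)^{1/2}$, the constants in the theorem are
\begin{align*}
 T_{0i}&=k_i^2(\tfrac12r_ig_i-\tilde g_i), &
 T_{1i}&=k_i(r_ig_i-\tilde g_i), &
 T_{2i}&=k_is_i(1-r_iG_i),\\
 T_{3i}&=\tfrac12r_ig_i, &
 T_{4i}&=-\tfrac12r_is_i^2, &
 T_{5i}&=-r_iG_is_i,
\end{align*}
and
\[
 \mu_i=T_{0i}+T_{3i}+T_{4i},\qquad
 \sigma_i^2=T_{1i}^2+T_{2i}^2+2T_{3i}^2+2T_{4i}^2+T_{5i}^2 .
\]
Each of them is allowed to vary with $d$.

The pairs $(x_i,y_i)$ are independent, with Gaussian densities $p_i$. Hence
$Z=\sum_iZ_i$, where $Z_i=\log(p_i(y_i,x_i)/p_i(x_i,y_i))$. The next lemma
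identifies the constants above.

\begin{lemma}\label{lem:expand}
In terms of the independent standard normal variables
$\xi_i=\lambda_i(x_i-m_i)$ and $\nu_i$,
\begin{equation}\label{eq:expand}
 Z_i=T_{0i}+T_{1i}\xi_i+T_{2i}\nu_i+T_{3i}\xi_i^2+T_{4i}\nu_i^2
     +T_{5i}\xi_i\nu_i .
\end{equation}
In particular $\E[Z_i]=\mu_i$ and $\Var[Z_i]=\sigma_i^2$.
\end{lemma}

\begin{proof}
Put $u=\lambda_i(x_i-\tilde m_i)$ and $v=\lambda_i(y_i-\tilde m_i)$, and
suppress the index on the other symbols. Since $M^{-1}\beta=(I-G)\tilde m$, we
have $u=k+\xi$ and $v=Gu+s\nu$. Up to a constant, therefore,
$-2\log p_i=(u-k)^2+(v-Gu)^2/s^2$. Using $(v-Gu)^2-(u-Gv)^2=g(v^2-u^2)$ and
$g/s^2=1-r$,
\[
 Z_i=\tfrac r2(u^2-v^2)+k(v-u)
    =\tfrac r2(gu^2-2Gsu\nu-s^2\nu^2)+k(s\nu-\tilde gu).
\]
Substituting $u=k+\xi$ gives \eqref{eq:expand}. The moments follow because
$\xi,\nu,\xi^2,\nu^2,\xi\nu$ are uncorrelated, with means $0,0,1,1,0$ and
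variances $1,1,2,2,1$.
\end{proof}

Under hypothesis \eqref{eq:lyap}, the following is \cite[Thm.~3.4]{NF15}. The
existence of the limits $\mu$ and $\sigma^2$ is implicit there and explicit in
\cite{NF16a,NF16b}. We add the weaker hypothesis \eqref{eq:small} and the
conclusion $\mu=-\sigma^2/2$.

\begin{theorem}\label{thm:accept}
Suppose that $\sum_{i=1}^d\mu_i\to\mu\in\R$ and
$\sum_{i=1}^d\sigma_i^2\to\sigma^2<\infty$ as $d\to\infty$. Suppose also that,
for some $\delta>0$,
\begin{equation}\label{eq:lyap}
 \frac{\sum_{i=1}^d|T_{ji}|^{2+\delta}}
      {\bigl(\sum_{i=1}^dT_{ji}^2\bigr)^{1+\delta/2}}\to0
 \qquad\text{for }j=1,\dots,5
\end{equation}
(with $0/0=0$), or merely that
\begin{equation}\label{eq:small}
 \eps_d:=\max_{1\le i\le d}|T_{3i}+T_{4i}|\to0 .
\end{equation}
Then $Z\to\Nor(\mu,\sigma^2)$ in distribution, $\mu=-\sigma^2/2$, and
\begin{equation}\label{eq:limit}
 \E[\alpha(x,y)]\to
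 \Phi(\tfrac\mu\sigma)+\e^{\mu+\sigma^2/2}\Phi(-\sigma-\tfrac\mu\sigma)
 =2\Phi(-\tfrac\sigma2).
\end{equation}
When $\sigma=0$, the quotient $\mu/\sigma$ is read as $0$.
\end{theorem}

\begin{proof}
The denominators in \eqref{eq:lyap} are bounded, so \eqref{eq:lyap} forces the
numerators to zero and implies \eqref{eq:small}. Assume \eqref{eq:small}.

Lemma~\ref{lem:mid}, applied to each pair $(x_i,y_i)$, gives
\begin{equation}\label{eq:Zi}
 Z_i=W_i\zeta_i-\tfrac12W_i^2,
\end{equation}
where $\zeta_i\sim\Nor(0,1)$, $W_i\sim\Nor(w_i,\tau_i^2)$ for some $w_i$ and
$\tau_i\ge0$, and these $2d$ variables are independent. Let $V=\sum_iW_i^2$.
Given the $W_i$, the sum $Z$ is $\Nor(-V/2,V)$. Thus, with $\eta\sim\Nor(0,1)$
independent of $V$,
\begin{equation}\label{eq:mixture}
 Z\overset{\mathcal D}{=}\sqrt V\,\eta-\tfrac12V .
\end{equation}
Taking means and variances,
\begin{equation}\label{eq:moments}
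 \sum_i\mu_i=-\tfrac12\E[V],\qquad
 \sum_i\sigma_i^2=\E[V]+\tfrac14\Var[V].
\end{equation}

At $\xi_i=\nu_i=0$ the affine functions $W_i$ and $\zeta_i$ equal their means,
so comparing \eqref{eq:expand} with \eqref{eq:Zi} there gives
$T_{0i}=-\frac12w_i^2$. Comparing their expectations gives
$\mu_i=-\frac12(w_i^2+\tau_i^2)$. Hence
$\tau_i^2=-2(T_{3i}+T_{4i})\le2\eps_d$, and
\begin{equation}\label{eq:var}
 \Var[V]=\sum_i(2\tau_i^4+4\tau_i^2w_i^2)\le8\eps_d\,\E[V].
\end{equation}

Now $\E[V]\to-2\mu$, so $\Var[V]\to0$. By \eqref{eq:moments},
$\sigma^2=-2\mu$, and $V\to\sigma^2$ in mean square. The right side of
\eqref{eq:mixture} therefore tends in probability to $\sigma\eta-\sigma^2/2$,
which is $\Nor(\mu,\sigma^2)$. As $1\wedge\e^z$ is bounded and continuous,
\eqref{eq:overlap} gives $\E[\alpha(x,y)]\to2\Phi(-\sigma/2)$. The two
expressions in \eqref{eq:limit} agree because $\mu=-\sigma^2/2$.
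\end{proof}

Relations \eqref{eq:Zi}--\eqref{eq:var} hold for each $d$, without any
asymptotic hypothesis. They have three further consequences, which are proved
in the Appendix.

\begin{corollary}\label{cor:extra}
Write $\bar V=\E[V]=-2\sum_i\mu_i$.
\begin{enumerate}
\item[(a)] In every dimension $\E[\alpha(x,y)]=2\E[\Phi(-\sqrt V/2)]$. If
$\bar V>0$, then
\[
 0\le\E[\alpha(x,y)]-2\Phi\bigl(-\tfrac12\sqrt{\bar V}\bigr)
  \le8\eps_d/\bar V .
\]
\item[(b)] If the finite limits $\mu$ and $\sigma^2$ exist, then
\eqref{eq:small} is also necessary for $Z\to\Nor(\mu,\sigma^2)$.
\item[(c)] If \eqref{eq:lyap} holds and $\sum_i\sigma_i^2\to\infty$, then
$\E[\alpha(x,y)]\to0$.
\end{enumerate}
\end{corollary}

\section{Expected squared jump size for a matrix-splitting proposal}
\label{sec:jump}

Let $x'$ be the state that follows $x$ in the MH chain. To find the jump size
in the direction $e_i$ we delete coordinate $i$ from $Z$, following
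\cite{BPRSS,NF15}. Condition \eqref{eq:small} plainly survives this deletion.

The next result is \cite[Thm.~4.2]{NF15}. It is written there as a limit whose
right side depends on $d$, and we use the precise form given in
\cite[Thm.~4.5]{NF16b}. The hypotheses of either version imply ours.

\begin{theorem}\label{thm:jump}
Put $\mu^-=\sum_{l\ne i}\mu_l$, $(\sigma^-)^2=\sum_{l\ne i}\sigma_l^2$ and
$\omega_i^2=\tilde g_i^2/\lambda_i^2+g_i/\tilde\lambda_i^2$. Suppose that
$\sigma^-$ stays bounded as $d\to\infty$, and that \eqref{eq:lyap} or
\eqref{eq:small} holds. Then
\[
 \E[(e_i^T(x'-x))^2]=U_1U_2+U_3+\mathrm{o}(U_1),
\]
where
\begin{align*}
 U_1&=\tilde g_i^2\hat r_i^2+\omega_i^2,\\
 U_2&=\Phi(\tfrac{\mu^-}{\sigma^-})
  +\e^{\mu^-+(\sigma^-)^2/2}\,\Phi(-\sigma^--\tfrac{\mu^-}{\sigma^-}),\\
 |U_3|&\le(\sigma_i^2+\mu_i^2)^{1/2}
  \bigl(\tilde g_i^4\hat r_i^4+6\tilde g_i^2\hat r_i^2\omega_i^2
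  +3\omega_i^4\bigr)^{1/2}.
\end{align*}
\end{theorem}

\begin{proof}
The increment $D_i=y_i-x_i=(s_i\nu_i-\tilde g_i(k_i+\xi_i))/\lambda_i$ is
$\Nor(-\tilde g_i\hat r_i,\omega_i^2)$, and it is independent of
$\alpha^-=1\wedge\e^{Z-Z_i}$. Therefore
\[
 \E[(e_i^T(x'-x))^2]=\E[\alpha D_i^2]=U_1\E[\alpha^-]+U_3,
 \qquad U_3:=\E[(\alpha-\alpha^-)D_i^2].
\]
Since $|\alpha-\alpha^-|\le|Z_i|$, we have
$|U_3|\le\E[Z_i^2]^{1/2}\E[D_i^4]^{1/2}$, which is the stated bound.

It remains to show that $\E[\alpha^-]-U_2\to0$. Under \eqref{eq:lyap} we have
$T_{ji}^2\le\frac12\sum_lT_{jl}^2$ for large $d$, so
$\sum_lT_{jl}^2\le2(\sigma^-)^2$ is bounded and \eqref{eq:small} follows as
before. By \eqref{eq:moments} for the coordinates $l\ne i$, we have
$|\mu^-|\le(\sigma^-)^2/2$. It thus suffices to consider subsequences along
which $\mu^-$ and $\sigma^-$ converge. Along these, Theorem~\ref{thm:accept}
for the coordinates $l\ne i$ shows that $\E[\alpha^-]$ and $U_2$ have the same
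limit. (If $\sigma^-\to0$, note that $|\mu^-/\sigma^-|\le\sigma^-/2\to0$.)
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $\hat r_i=0$. Then $w_i=0$, so $V=\sum_i\tau_i^2\eta_i^2$ in
law, with independent standard normal $\eta_i$ and
\[
 \tau_i^2=-2(T_{3i}+T_{4i})=r_i^2s_i^2=\frac{r_i^2g_i}{1-r_i}.
\]

\subsection{Langevin proposals}

MALA with step size $h$ has $G=I-\frac h2A$ and noise covariance $hI$. Suppose
that $t_i=h\lambda_i^2<4$ for all $i$. Then $s_i^2=t_i$, $g_i=t_i(1-t_i/4)$ and
$r_i=t_i/4$, so $\tau_i^2=t_i^3/16$. In every dimension, therefore,
\[
 \E[\alpha(x,y)]=2\E\Bigl[\Phi\Bigl(-\frac{h^{3/2}}8
  \Bigl(\sum_i\lambda_i^6\eta_i^2\Bigr)^{1/2}\Bigr)\Bigr].
\]
Now let $\max_i\lambda_i=\mathcal O(d^\kappa)$,
$d^{-1-6\kappa}\sum_i\lambda_i^6\to K>0$ and $h=\ell^2d^{-1/3-2\kappa}$. Then
$\eps_d=\mathcal O(1/d)$ and $\bar V\to\ell^6K/16$. The acceptance rate tends
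to $2\Phi(-\ell^3\sqrt K/8)$, in agreement with \cite[Thm.~5.2]{NF15}, and it
exceeds $2\Phi(-\sqrt{\bar V}/2)$ by at most $\mathcal O(1/d)$.

\subsection{Hamiltonian proposals}

Consider HMC with unit mass matrix and $L$ leapfrog steps of length $h$.
Suppose that $t_i=h^2\lambda_i^2<4$, put $\cos\theta_i=1-t_i/2$, and assume
that $\sin(L\theta_i)\ne0$. By \cite[App.~A]{NF15}, $G_i=\cos(L\theta_i)$ and
$r_i=t_i/4$. Hence
\[
 \tau_i^2=\frac{t_i^2\sin^2(L\theta_i)}{16-4t_i}.
\]
Condition \eqref{eq:small} holds whenever $h\max_i\lambda_i\to0$, for any
choice of $L$, and no oscillating sums have to be estimated to check it. For
$d=1$, Corollary~\ref{cor:extra}(a) expresses the acceptance rate as twice the
Gaussian measure of a wedge in the plane, namely
$1-\frac2\pi\arctan(\tau_1/2)$. This recovers \cite[Thm.~1]{CSS}.

\section{Concluding remarks}\label{sec:conclusion}

For Gaussian targets, the normal law in Theorem~\ref{thm:accept} is already
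present in each dimension, conditionally on the midpoint of the proposed move.
High dimension serves only to make its variance deterministic.

The assumption that $M$ and $N$ are functions of $A$ is needed for the explicit
constants, but not for the limit theorem itself. Lemma~\ref{lem:mid} with $n=d$
gives \eqref{eq:mixture}, with $V=|W|^2$, for any AR(1) proposal with constant
coefficients and nondegenerate Gaussian noise. Computing as in \eqref{eq:var}
in an eigenbasis of $\mathrm{Cov}[W]$ gives
$\Var[V]\le4\|\mathrm{Cov}[W]\|\,\E[V]$, in the operator norm. Hence
$Z\to\Nor(\mu,-2\mu)$ whenever $\E[Z]\to\mu\in\R$ and
$\|\mathrm{Cov}[W]\|\to0$. The argument does require $(x,y)$ to be jointly
Gaussian, so it does not replace the central limit theorems of
\cite{BPRSS,VK,DSZ} for general product targets.

\appendix
\section{Proofs}

\subsection{Proof of Corollary \ref{cor:extra}(a)}

Let $\psi(t)=2\Phi(-\sqrt t/2)$. By \eqref{eq:overlap} and \eqref{eq:mixture},
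$\E[\alpha(x,y)]=\E[\psi(V)]$. Since
$\psi'(t)=-(8\pi t)^{-1/2}\e^{-t/8}$, the function $\psi''$ is positive and
decreasing on $(0,\infty)$. For $t\ge0$, Taylor's formula gives
\[
 R(t):=\psi(t)-\psi(\bar V)-\psi'(\bar V)(t-\bar V)
 =(t-\bar V)^2\int_0^1(1-z)\,\psi''\bigl(\bar V+z(t-\bar V)\bigr)\,\mathrm{d}z .
\]
The integral is positive and is largest at $t=0$, where
$R(0)=1-\psi(\bar V)+\bar V\psi'(\bar V)\le1$. Hence
$0\le R(t)\le(t-\bar V)^2/\bar V^2$. Put $t=V$, take expectations and use
\eqref{eq:var}. \qed

\subsection{Proof of Corollary \ref{cor:extra}(b)}

By \eqref{eq:mixture}, $\E[\e^Z]=1$. If $Z\to\Nor(\mu,\sigma^2)$, then Fatou's
lemma gives $\e^{\mu+\sigma^2/2}\le1$. By \eqref{eq:moments} and the equality
in \eqref{eq:var},
\[
 2\eps_d^2=\tfrac12\max_i\tau_i^4\le\tfrac14\Var[V]
 =\sum_i(\sigma_i^2+2\mu_i)\to\sigma^2+2\mu\le0 .
\]
Hence $\eps_d\to0$. \qed

\subsection{Proof of Corollary \ref{cor:extra}(c)}

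Let $B_d=\sum_i\sigma_i^2$. Condition \eqref{eq:lyap} gives
$\eps_d=\mathrm{o}(B_d^{1/2})$, while \eqref{eq:moments} and \eqref{eq:var}
give $B_d\le(1+2\eps_d)\bar V$. Therefore
$(1+2\eps_d)/\bar V\le(1+2\eps_d)^2/B_d\to0$. Thus $\bar V\to\infty$ and
$\eps_d/\bar V\to0$, and the claim follows from part (a). \qed

\end{document}
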